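# Learning the Equilibrium of a Sparse Autoregressive Network Can Take as Long as Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weights of a sparse Bernoulli autoregressive network on $M$ nodes can be estimated from $O(\log M)$ observations, however slowly the process mixes. This paper shows that no such guarantee extends to the network's long-run behavior. For every $\varepsilon>0$ and every $\tau$ between a multiple of $\log M$ and $e^{cM}$, we construct two networks with in-degree at most two, bounded weights and mixing time at most $\tau$ that differ in a single weight. Their stationary firing rates are at most $0.1$ and at least $0.9$, yet $\tau^{1-\varepsilon}$ observations cannot tell them apart. A time average needs only $O(\tau)$ observations, so in the worst case knowledge of the model gives almost no advantage over waiting for the process to mix. Without a mixing assumption, the minimax sample size for the stationary firing rate is $e^{\Theta(M)}$. For symmetric weight matrices it is polynomial in $M$. The lower bound comes from a noisy network that measures one of its own weights and recovers from arbitrary corruption of its state.

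## 1 Long-Run Behavior of Autoregressive Networks

Suppose that a population of neurons has been recorded for long enough to determine every connection strength to several digits. A natural next step is to simulate the fitted network and read off its long-run firing rate. *How long must the recording be before this prediction can be trusted?* One could always wait for the real network to reach equilibrium and then average. The hope is that a fitted model makes the wait unnecessary.

For the connection strengths themselves, no wait is needed. Hall, Raskutti and Willett [1] give error bounds for sparse generalized linear autoregressions that apply after a number of observations logarithmic in the dimension. They contrast this with their mixing bound for symmetric networks, which is exponential in the dimension. Later work treats saturation and longer memory [2, 3]. All of these guarantees concern the weights. In practice, fitted spike train models can pass goodness-of-fit tests and still have unrealistic long-run firing rates [4].

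The closest positive result on equilibrium is due to Jayakumar, Lokhov, Misra and Vuffray [5]. They recover the stationary model of a *reversible* chain from samples of a metastable state. For general chains, lower bounds proportional to the mixing time are known, and are proved by changing the transitions out of rarely visited states [6]. That mechanism is unavailable in a sparse autoregression. There, polynomially many observations determine every transition probability to small relative error, including those out of states never visited.

A lower bound must therefore come from extreme sensitivity of the stationary law to the weights. The closest result of this kind is due to Owen and Horowitz [7], who construct nonreversible kinetic schemes whose sensitivity is exponential in the number of binding sites. Their schemes use a hierarchy of widely separated rates, and a site may depend on many others. Our nodes have at most two parents, and all firing probabilities lie in a fixed compact subinterval of $(0,1)$.

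To see the difficulty, consider a network that counts the spikes of one of its nodes over $\tau$ steps and compares the total with a threshold. It would detect a change of about $\tau^{-1/2}$ in a weight. For $\tau=e^{cM}$, however, it must protect order $M$ bits for exponential time with only $M$ noisy nodes. The protection eventually fails, so the network must also repair itself faster than it breaks. Otherwise the stationary law would be dominated by broken states.

The contributions of this paper are:

- A lower bound of $\tau^{1-\varepsilon}$ observations for the stationary firing rate, against an upper bound of $O(\tau)$, for mixing times $\tau$ from logarithmic to exponential.
- The minimax sample size $e^{\Theta(M)}$ when the mixing time is unrestricted.
- Polynomial upper and lower bounds for symmetric networks, which give an exponential separation between reversible and general networks.

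The construction borrows several ideas. Reliable computation with noisy components goes back to von Neumann [8]. We use majority votes on expanders [9], computation on encoded data [10], and recovery from faults in the spirit of Gács [11]. We also use expander codes [12, 13] on Cayley graphs [14], Rabin's common coin [15], and broadcasting through layered networks [16]. Good codes do not allow constant-depth gates on individual encoded bits [17]. We avoid addressing individual bits by guessing the contents of a register and testing the guess.

Section 2 sets up the problem and Section 3 states the results. Section 4 contains the proofs, Section 5 discusses their scope, and supplementary lemmas appear in the appendix.

## 2 Problem Formulation

Let $\sigma(z)=1/(1+e^{-z})$. As in [1], given $X_t\in\{0,1\}^M$, the coordinates of $X_{t+1}$ are independent and

$$X_{t+1,m}\mid X_t\sim \mathrm{Bernoulli}\big(\sigma(\nu_m+a_m^\top X_t)\big). \tag{1}$$

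The offset vector $\nu$ is known. The matrix $A$, with rows $a_m^\top$, is unknown. Let $\mathcal N(M,\rho,K)$ be the set of pairs $(\nu,A)$ with all entries in $[-K,K]$ and at most $\rho$ nonzero entries in each row of $A$.

The chain has a unique stationary law $\pi_A$. Its mixing time $t_{\rm mix}$ is the first time at which its law, from every initial state, is within total variation $1/4$ of $\pi_A$. Our target is the *stationary firing rate*

$$f(A)=\mathbb E_{\pi_A}\Big[\frac1M\sum_{m=1}^M X_m\Big].$$

For a class $\mathcal F$ of networks, let $T^*(\mathcal F)$ be the smallest $T$ for which some estimator $\hat f(\nu,X_0,\dots,X_T)$ satisfies

$$\mathbb P\big(|\hat f-f(A)|\le 1/10\big)\ge 2/3$$

for every network in $\mathcal F$ and every initial state.

Since $\sigma'\le1/4$, the Kullback–Leibler divergence between Bernoulli laws with natural parameters $z,z'$ is at most $(z-z')^2/8$. By the chain rule, two networks with the same offsets and initial state have trajectory laws satisfying

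$$\mathrm{KL}\big(\mathbb P_A^T\,\|\,\mathbb P_{A'}^T\big)\le \frac T8\sum_{m=1}^M\|a_m-a_m'\|_1^2. \tag{2}$$

## 3 Main Results

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are constants $K,c,M_0>0$ with the following property. Let $M\ge M_0$ and $K\log M\le\tau\le e^{cM}$. There exist $(\nu,A),(\nu,A')\in\mathcal N(M,2,K)$, with at most $K$ nonzero entries in each column, such that:*

1. *$A$ and $A'$ differ in one entry, by at most $\frac1{10}\tau^{-(1-\varepsilon)/2}$. From any common initial state, their trajectory laws up to time $\tau^{1-\varepsilon}$ are within total variation $1/10$.*
2. *$f(A)\le0.1$ and $f(A')\ge0.9$.*
3. *Both networks have $t_{\rm mix}\le\tau$.*

These networks satisfy the assumptions of [1] with constants independent of $M$, so their weights are easy to estimate. We now compare the cost of estimating equilibrium in general and in symmetric networks.

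### 3.1 General Networks

**Corollary 1.** *Take $\varepsilon,K,M,\tau$ as in Theorem 1 and fix $\rho\ge2$. Let $\mathcal N_\tau$ consist of the networks in $\mathcal N(M,\rho,K)$ with $t_{\rm mix}\le\tau$. Then*

$$\tau^{1-\varepsilon}\le T^*(\mathcal N_\tau)\le\lceil1200\,\tau\rceil,
\qquad\text{and}\qquad
T^*\big(\mathcal N(M,\rho,K)\big)=e^{\Theta(M)}.$$

*Both upper bounds are attained by the empirical firing rate.*

The upper bound also limits sensitivity. Together with (2), it shows that two networks satisfying parts 2 and 3 of Theorem 1 and differing in one entry must differ there by at least a constant times $\tau^{-1/2}$. The exponent $1/2$ in part 1 is therefore optimal.

### 3.2 Symmetric Networks

When $A=A^\top$, the chain is reversible, and by [1, Lemma 2],

$$\pi_A(x)\propto e^{\nu^\top x}\prod_{m=1}^M\big(1+e^{\nu_m+a_m^\top x}\big). \tag{3}$$

Write $\mathcal N_{\rm sym}$ for the symmetric networks in $\mathcal N(M,\rho,K)$.

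**Theorem 2.** *Let $M,T\ge3$. The following hold with $C$ depending only on $\rho$ and $K$.*

1. *There is an estimator $\hat A$ such that, for every network in $\mathcal N(M,\rho,K)$ and every initial state, with probability at least $1-1/M$,*
$$\max_m\|\hat a_m-a_m\|_1\le C\sqrt{(\log M)/T}.$$
*If $A$ is symmetric and $\hat\pi$ is obtained by substituting $\hat A$ in (3), then on the same event*
$$\max_x\big|\log\big(\hat\pi(x)/\pi_A(x)\big)\big|\le CM\sqrt{(\log M)/T}.$$
*In particular, $T^*(\mathcal N_{\rm sym})\le CM^2\log M$.*
2. *If $\rho$, $K$ and $M$ exceed absolute constants, then $T^*(\mathcal N_{\rm sym})\ge M/2500$, and $\mathcal N_{\rm sym}$ contains networks with $t_{\rm mix}\ge e^{M/2}$.*

The row bound in part 1 is a version of the guarantee in [1]. We include its short proof to make the comparison self-contained. For fixed, sufficiently large $\rho$ and $K$, the sample sizes are:

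| Target, to constant accuracy | Observations |
|---|---|
| Every row of $A$ | $O(\log M)$ |
| Stationary firing rate, symmetric $A$ | $\Omega(M)$ and $O(M^2\log M)$ |
| Stationary firing rate, general $A$ | $e^{\Theta(M)}$ |

## 4 Proofs

### 4.1 Proof of Theorem 1

The network contains a coin whose bias depends on one weight $\theta\in[-1,1]$. A *driver* samples this coin. A *counter* records whether at least $h$ of $N$ samples are heads, and its answer is copied to most of the nodes. The driver receives no input from the counter. We can therefore first locate a short interval of $\theta$ on which the sampling frequency changes, and then choose $h$ to detect that change.

#### 4.1.1 Constants and circuits

Set $\beta=10^{-3}$. Choose an integer $J\ge13$ with

$$\frac{J\log2-4}{J\log2+18}>1-\varepsilon. \tag{4}$$

Put $b=J\log2+6\ge15$ and $b'=b+10$. Choose $\eta>0$ with $2(2\eta)^{\beta/5}\le e^{-b'}$. Next choose $\lambda>0$ sufficiently small in terms of $J$ and $\eta$, and a sufficiently large degree $d$ as in Lemma 2 of the appendix. All constants in this proof depend only on $\varepsilon$.

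Let $p$ be the largest prime with $p\equiv2\pmod5$ and $(b'+2)(p^3-p)\le\log\tau$. Define

$$\Gamma=\mathrm{SL}_2(\mathbb F_p),\qquad n=|\Gamma|=p^3-p,\qquad k=p^2(p-1),\qquad N=2^{Jk}.$$

As $M\to\infty$, we have $\tau\to\infty$. The prime number theorem in arithmetic progressions gives

$$\log\tau=(1+o(1))(J\log2+18)n,\qquad k=(1-o(1))n. \tag{5}$$

Neighbors in $\Gamma$ are taken in the Cayley graph of Lemma 2 and counted with multiplicity.

Realize (1) as $X_{t+1,m}=\mathbf 1\{u_{t+1,m}\le\sigma(\nu_m+a_m^\top X_t)\}$, with independent uniform variables $u_{t,m}$. A *source* is a node without parents. Its offset can give it any constant firing probability in $(0,1)$. A *gate* is a node of one of the following types:

| Gate | Offset | Incoming weights |
|---|---|---|
| AND | $-3\kappa$ | $2\kappa,\ 2\kappa$ |
| OR | $-\kappa$ | $2\kappa,\ 2\kappa$ |
| NOT | $\kappa$ | $-2\kappa$ |
| COPY | $-\kappa$ | $2\kappa$ |

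A gate computes its Boolean function unless its uniform variable falls outside $(\sigma(-\kappa),\sigma(\kappa))$. Call that event a *fault*. Faults are independent of each other and of the past, and each has probability at most $2e^{-\kappa}$.

We group gates into *modules*. A module has boundedly many state bits. It updates them by a Boolean function of boundedly many state bits and sources, and each of these inputs is read by boundedly many modules. Every such function has a layered circuit of bounded size. Padding with COPY gates gives all these circuits a common depth $D$, chosen to work for every function of the given number of inputs. The last layer holds the state bits.

A *step* consists of $D$ time units, starting at a multiple of $D$. A module is *faulty* in a step if one of its gates has a fault at the time its layer is used. Choose $\kappa$ so large that this has probability at most $\eta$.

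#### 4.1.2 Random signals

At each step the network supplies three vectors $W,V,V'\in\{0,1\}^\Gamma$. A vector is *near* $v\in\{0,1\}$ if at most $2\beta n$ of its entries differ from $v$.

**The coin $W$.** A root node has offset zero and one parent, a fair source, with weight $\theta$. This is the only appearance of $\theta$ in the network. The root fires with probability

$$q(\theta)=\tfrac14+\tfrac12\sigma(\theta)\in[0.38,0.62],\qquad q(1)-q(-1)>0.23.$$

Feed the root into the relay of Lemma 3, ending at a level whose size is in $(n/2,n]$. Assign each bit of that level to one or two elements of $\Gamma$ to obtain $W$. Then

$$\mathbb P(W\text{ is near }1)\ge q(\theta)-0.01,\qquad
\mathbb P(W\text{ is near }0)\ge1-q(\theta)-0.01. \tag{6}$$

Both probabilities exceed $1/3$.

**The rare signals $V$ and $V'$.** Place a source with firing probability $e^{-b}$ at each element of $\Gamma$. Set $V(g)=1$ if the sources at all neighbors of $g$ fire. Modules that use $V(g)$ compute it themselves. Call $V$ *full* if it is identically one, and *loud* if it has more than $\beta n/5$ ones.

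If at most $(1-1/b)n$ sources fire, then the expander inequality (12) bounds the number of ones in $V$ by $\lambda^2b^2n\le\beta n/5$. Hence

$$\mathbb P(V\text{ is full})=e^{-bn},\qquad
\mathbb P(V\text{ is loud})\le2^ne^{-(b-1)n}\le e^{-(b-2)n}. \tag{7}$$

Define $V'$ in the same way, using separate sources and $b'$ in place of $b$.

The relay is layered, so its outputs at different steps depend on disjoint sets of uniform variables. After an initial $O(\log n)$ steps, the triples $(W,V,V')$ are thus independent and identically distributed. They are also independent of all noise in the modules that read them.

#### 4.1.3 The ideal driver and counter

We first describe two noiseless machines. Each has a finite control state and finitely many registers with values in the group algebra $\mathbb F_5[\Gamma]$. The numbers of control states and registers depend only on $J$. Let

$$U=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad L=\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$

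In one step, a machine may test registers for equality with each other or with constants. It then changes its control state and may replace a register by a constant, another register, a sum of two registers, or a register multiplied on the left by $U$ or $L$. The counter may also read the driver's control state and registers. The driver has a *latch*, into which it can load a signal and from which it can later read one bit. The latch is implemented in Section 4.1.4.

Multiplying a register by $U$ or $L$ until it returns to a saved value gives a loop of length $p$. Three nested loops therefore enumerate the elements

$$U^xL^yU^z=\begin{pmatrix}1+xy&x+z+xyz\\y&1+yz\end{pmatrix},
\qquad x,z\in\mathbb F_p,\quad y\ne0.$$

These $k$ elements are distinct. List them in order as $\gamma_0,\dots,\gamma_{k-1}$. For an integer $0\le y<2^k$ with binary digits $y_i$, write $[y]=\sum_i y_i\gamma_i$. This encoding is injective.

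The driver uses three subroutines.

- **Draw from a signal.** Load the signal into the latch. Wait for at least $p^4$ and at most $O(p^4)$ steps, using four nested loops. Then read the latch.
- **Trial.** Enumerate the $\gamma_i$, drawing a bit $y_i$ from $W$ for each. Using one carry bit in the control state, form the registers $Y=[y]$ and $Y'=[y+1\bmod2^k]$. Spend one step in a control state marked SHOW.
- **Sweep.** Set $R=0$ and repeat trials. Whenever $Y=R$, replace $R$ by $Y'$. Stop when such a replacement returns $R$ to zero.

A completed sweep shows every pair $([y],[y+1\bmod2^k])$ at least once.

The driver's *initial state* is the control state START with all registers zero. From there it runs the following *cycle*:

1. Draw from $V$. If the result is one, spend one step in CLEAR.
2. Draw a bit $B$ from $W$ and spend one step in $\mathrm{COUNT}_B$.
3. Perform $J$ sweeps.
4. Spend one step in END, whose successor is the initial state.

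The counter holds two numbers $S_0,S_1$. Each has $J$ digits in base $2^k$, stored in the encoding $[\,\cdot\,]$, least significant first. Its control state consists of carry flags $e_{i,j}$ for $i\in\{0,1\}$ and $1\le j\le J+1$. For a constant $1\le h\le N$, to be chosen later, it acts as follows.

- On CLEAR, it sets $S_0=0$, $S_1=N-h$, and all flags to zero.
- On $\mathrm{COUNT}_B$, provided $e_{0,J+1}=0$, it sets $e_{0,1}=1$ and $e_{1,1}=B$.
- On SHOW, it checks each $(i,j)$ with $j\le J$ and $e_{i,j}=1$. If digit $j$ of $S_i$ equals $Y$, it replaces that digit by $Y'$, sets $e_{i,j}=0$, and, when $Y'=0$, sets $e_{i,j+1}=1$.
- At all other steps it keeps its state.

The $J$ sweeps complete all carries. Consider $N$ consecutive cycles, of which only the first contains CLEAR. At their end $S_0$ has overflowed, counting stops, and

$$e_{1,J+1}=\mathbf 1\{B_1+\dots+B_N\ge h\}. \tag{8}$$

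This *output flag* keeps its value until the next CLEAR.

#### 4.1.4 The noisy implementation

For each $g\in\Gamma$ we use one driver module and one counter module, called *cells*. Lemma 4 encodes a register as $n$ *shares* of bounded size. Cell $g$ stores share $g$ of each of its machine's registers and a copy of the control state. A driver cell also stores a latch bit and an *arming bit*.

The all-zero driver cell encodes START with zero shares. Unused bit patterns are interpreted as arbitrary fixed legal values. A configuration *represents* an ideal state if all but $\beta n$ of its cells have the correct control state and shares.

The ordinary update of cell $g$ is as follows.

- It takes the control state, and any reading of the latch, from a plurality vote of its neighbors. A counter cell obtains the driver's control state in the same way.
- It declares two registers equal if their shares differ at fewer than $1\%$ of its neighbors. Shares of constants are built into its circuit.
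- It applies the local decoder of Lemma 4 and carries out the instruction on the decoded shares. Addition acts share by share. Multiplication by $\gamma\in\{U,L\}$ uses the decoded share at $\gamma^{-1}g$.
- On a load, a driver cell copies entry $g$ of the signal into its latch bit. At other steps that bit becomes $v$ if more than $2/3$ of the neighboring latch bits equal $v$. If neither value has such a majority, it becomes $W(g)$.
- The arming bit becomes one exactly when $V(g)=1$ or most neighboring arming bits are one.

Two rules override this update. The second has priority.

- **Restart.** A driver cell takes control state START and zero shares if more than $1/4$ of its neighbors are in END. It does the same if $V(g)=1$ and most neighboring arming bits are one.
- **Erase.** Any cell sets all its state bits to zero if $V'(g)=1$, or if its private *erase source*, of firing probability $\eta$, fires. A driver cell also does so if more than half of its neighbors are in END.

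A step is *good* for a machine if $V'$ is not loud and at most $\beta n/5$ of that machine's cells are faulty or have a firing erase source. Given the past, the probability that a step is not good is at most

$$e^{-(b'-2)n}+2^n(2\eta)^{\beta n/5}\le2e^{-(b+8)n}. \tag{9}$$

The latch is *settled at $v$* if all but $3\beta n$ of its bits equal $v$. The driver is *armed* if all but $\beta n$ arming bits are one, and *unarmed* if all but $\beta n$ are zero. It may be neither.

**Lemma 1.** *The following hold in a step that is good for the machine being updated.*

1. *Suppose the driver represents a state, the latch is settled if it is being read, and either the driver is unarmed or $V$ is not loud. Then the driver next represents the successor state.*
2. *If both machines represent states, the counter next represents its successor state. If the driver represents CLEAR, the counter next represents the cleared state, whatever its previous configuration.*
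3. *Suppose the driver represents a state other than END. Loading a signal near $v$ settles the latch at $v$. Without a load, a latch settled at $v$ stays settled at $v$. Without a load, the latch also settles at $v$ if at least half its bits equal $v$ and $W$ is near $v$.*
4. *An unarmed driver stays unarmed if $V$ is not loud. A driver representing END becomes unarmed.*
5. *Consider any driver configuration. If at least $n/3$ cells are in END, or if the driver is armed and $V$ is full, it next represents the initial state. If fewer than $n/3$ cells are in END, an armed driver stays armed, and a full $V$ makes any driver armed.*

*Proof.* Each vote is governed by the fraction of a cell's neighbors in certain sets $E\subseteq\Gamma$. By (12), this fraction is within $\beta$ of $|E|/n$ at all but $\lambda^2n/\beta^2$ cells. Lemma 4 gives a bound no larger for each decoding of a represented register. The number of votes and decodings depends only on $J$, so for small $\lambda$ their exceptional sets contain at most $\beta n/5$ cells in total.

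Faults, erase sources and $V'$ affect at most $2\beta n/5$ further cells. When $V$ is not loud, also discard the at most $\beta n/5$ cells with $V(g)=1$. Fewer than $\beta n$ cells have been discarded, and it suffices to examine the rest.

For parts 1 and 2, these cells obtain the correct control state, latch reading and decoded shares. By Lemma 4, the stored shares of two registers differ on a fraction at most $2\beta$ of the cells if the registers are equal, and at least $1/40-2\beta$ otherwise. The equality tests are therefore correct. An override acts on a remaining cell only in the driver's END state, where it produces the correct successor. On CLEAR the counter writes constants, so its previous configuration is irrelevant.

The first two claims of part 3 follow directly from the latch rule. For the last, each remaining cell sees $v$ at more than $1/3$ of its neighbors. Its new bit is therefore $v$ or $W(g)$, and $W$ contributes at most $2\beta n$ errors.

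Parts 4 and 5 follow from the arming rule and the overrides, since $1/4+\beta<1/3<1/2-\beta$. ∎

To finish the network, feed the $n$ copies of the output flag into a second relay from Lemma 3. If its last level has $m$ bits, the construction so far uses at most $C_1m$ nodes for a constant $C_1$. Choose the largest $m=n2^j$ with $C_1m\le M/100$. This is possible for small $c$, because $n\le\log\tau\le cM$.

Make all remaining nodes COPY gates, distributed as evenly as possible among these $m$ bits. Each bit receives at most $2M/m\le400C_1$ copies. All in-degrees are at most two, and all weights, offsets and out-degrees are bounded by a constant $K$.

#### 4.1.5 The bits produced by the driver

Start from a configuration representing the driver's initial state. Run the ideal driver alongside it, supplying at each read the value at which the latch is settled. Say that the cycle *fails* as soon as one of the following occurs:

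- (i) A step is not good for the driver.
- (ii) The latch is read while unsettled.
- (iii) $V$ is loud while the driver is not unarmed.
- (iv) The cycle is unfinished after $\lfloor e^{3n}\rfloor$ steps.

Until failure, Lemma 1 shows that the cells follow the ideal driver. A cycle that does not fail ends in a *fresh* configuration, meaning one that represents the initial state and is unarmed.

From a fresh configuration, for large $n$,

$$\mathbb P(\text{the cycle fails})\le4e^{-(b+5)n}. \tag{10}$$

To see this, we bound the probability that each cause occurs first.

Cause (i) contributes at most $2e^{-(b+5)n}$ by (9). For (ii), at each waiting step some value is held by at least half the latch bits, and $W$ is near that value with conditional probability at least $1/3$. By Lemma 1(3), this cause contributes at most $e^{3n}(2/3)^{p^4}$. That is negligible because $p^4\ge n^{4/3}$.

Cause (iii) requires two loud values of $V$ in one cycle. By (7) and $b\ge15$, it contributes at most $e^{6n-2(b-2)n}\le e^{-(b+5)n}$.

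For (iv), a cycle needs $J2^k$ trials with $Y=R$. By (6) and Lemma 1(3), each trial either achieves this or ends in failure with conditional probability at least $3^{-k}$. The probability that one of these waits exceeds $4^n$ trials is at most $J2^n\exp(-(4/3)^n)$. Otherwise the cycle takes $O(8^nkp^4)<\lfloor e^{3n}\rfloor$ steps. This proves (10).

If the starting configuration represents the initial state but is not fresh, only the bound for (iii) changes. It becomes $e^{3n-(b-2)n}$, so the failure probability is still $o(1)$.

The bits $B$ from successive cycles need not be independent, because errors in the cells can influence an unsettled latch. To control this dependence, define a Markov chain on fresh driver configurations. From $Z_i$, run one cycle and record its bit $B_i$ and final configuration $Z_{i+1}$. If the cycle fails, record $B_i=0$ and $Z_{i+1}=\mathbf0$, the all-zero configuration. This chain agrees with the actual driver until the first failure. Its law depends on $\theta$ but not on $h$.

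We claim that $\mathbb P(Z_{i+1}=\mathbf0\mid Z_i)\ge e^{-n}$. Failure produces $\mathbf0$ by definition, so consider a cycle that reaches END. By (12), at most $\lambda^2n/\beta^2$ cells fail to see a majority in END. The next configuration is exactly $\mathbf0$ if the erase sources of these cells all fire and no driver cell is faulty. Since $\lambda$ was chosen after $\eta$, this has probability at least

$$\eta^{\lambda^2n/\beta^2}(1-\eta)^n\ge e^{-n}.$$

Each transition therefore contracts total variation by a factor $1-e^{-n}$. Let $r(\theta)$ be the stationary mean of $B_i$. From any start, the expected sum of $N$ consecutive bits is within $e^n$ of $Nr(\theta)$. Changing the current configuration changes the expected sum of the remaining bits by at most $e^n$. The Doob martingale of the sum thus has increments bounded by $2e^n$, and Azuma's inequality gives, for every $j$,

$$\mathbb P\Big(\Big|\sum_{i=j}^{j+N-1}B_i-Nr(\theta)\Big|>2e^{2n}\sqrt N\Big)\le2\exp(-e^{2n}/8). \tag{11}$$

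#### 4.1.6 Part 1

By (6), (10) and Lemma 1(3), $|r(\theta)-q(\theta)|\le0.01+o(1)$. Hence $r(1)-r(-1)\ge1/5$ for large $n$.

Divide $[-1,1]$ into $\ell=\lfloor e^{-2n}\sqrt N/40\rfloor$ equal intervals. The endpoints $\theta<\theta'$ of one of them satisfy

$$N\big(r(\theta')-r(\theta)\big)\ge\frac N{5\ell}\ge8e^{2n}\sqrt N.$$

Set $h=\lceil N(r(\theta)+r(\theta'))/2\rceil$. Then $1\le h\le N$ and

$$Nr(\theta)+2e^{2n}\sqrt N<h\le Nr(\theta')-2e^{2n}\sqrt N.$$

Let $A$ and $A'$ be the networks with this common $h$ and with root weights $\theta$ and $\theta'$, respectively.

They differ in one entry, by $2/\ell$. By (5), $\log\ell^2=(1+o(1))(J\log2-4)n$. Condition (4) then gives $2/\ell\le\frac1{10}\tau^{-(1-\varepsilon)/2}$ for large $M$. For $T\le\tau^{1-\varepsilon}$, the divergence in (2) is at most $1/800$. Pinsker's inequality proves part 1.

#### 4.1.7 Part 2

Run either network from an arbitrary state, and count steps from the time when the signals become independent and identically distributed. Put $H=\lceil e^{(b+4)n}\rceil$. The following events hold simultaneously with probability $1-o(1)$, uniformly in the initial state.

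*All of the first $3H$ steps are good for both machines.* This follows from (9).

*The driver recovers by step $H$.* By (7), with probability $1-o(1)$ the signal $V$ is full at least twice before step $H$. If at least $n/3$ cells are in END at some step before $H$, Lemma 1(5) produces the initial state. Otherwise the first full signal arms the driver, it remains armed, and the second produces the initial state.

*No cycle fails between recovery and step $3H$.* The first time the driver represents its initial state is a stopping time, and the cycle starting then fails with probability $o(1)$. Later cycles start fresh. By (10), their total failure probability is at most $12He^{-(b+5)n}=o(1)$.

*The counter is cleared after this first cycle and before step $3H$.* Consider the next $\lfloor He^{-3n}\rfloor$ cycles, all of which finish before step $3H$. Each loads a full $V$ with conditional probability $e^{-bn}$, and $He^{-3n}e^{-bn}\ge e^n$. With probability $1-o(1)$, one of them therefore executes CLEAR. From then on the counter follows its ideal version, by Lemma 1(2).

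*The last clearing is not recent.* A cycle can execute CLEAR only if it loads a loud $V$. The probability of any loud $V$ during the $(N+1)e^{3n}$ steps preceding step $3H$ is $O(Ne^{-(b-5)n})=O(e^{-n})$. Thus the last clearing cycle and the following $N-1$ cycles are complete by step $3H$.

*Every block of $N$ cycles has a typical sum.* Apply (11) to the at most $3H$ blocks that begin after the first cycle. This union bound covers the block selected by the last CLEAR.

On these events, (8) and the choice of $h$ show that the ideal output flag at step $3H$ is zero under $A$ and one under $A'$. All but $\beta n$ counter cells hold this value. By Lemma 3, with probability at least $0.99$ it reaches all but a fraction $\beta$ of the last relay level.

One time unit later, the expected fraction of all $M$ nodes that differ from this value is at most

$$0.01+0.01+2\beta+\eta+o(1)<0.1.$$

The first four terms account for the nodes that are not final copies, relay failure, incorrect relay bits, and faults in the copies. The time in question is deterministic, and the bound is uniform in the initial state. Starting each network in its stationary law proves part 2.

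#### 4.1.8 Part 3

Run two copies of one network from different states, using the same uniform variables. Their sources and coin relays agree after $O(\log n)$ time units.

The circuits operate identically on each residue class of time modulo $D$. Fix one such class. In each of its steps, independently, with probability at least

$$e^{-b'n}(1-\eta)^{2n}\ge e^{-(b'+1)n},$$

the signal $V'$ is full and no cell is faulty. All cell states then become zero in both copies, and they agree at every later time in that class.

With probability at least $3/4$, this happens for all $D$ classes within $O(e^{(b'+1)n})$ time units. Every directed cycle of the network passes through a cell's state bit, and directed paths avoiding those bits have length $O(\log M)$. All nodes therefore agree after $O(\log M)$ further time units. The coupling inequality gives

$$t_{\rm mix}\le C_2e^{(b'+1)n}+C_2\log M\le C_2e^{-n}\tau+C_2\log M.$$

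Enlarge the bound $K$ so that $K\ge2C_2$. The right side is then at most $\tau$ for large $M$. ∎

### 4.2 Proof of Corollary 1

An estimator meeting the definition of $T^*$ distinguishes the networks of Theorem 1 with error at most $1/3$ under each. This requires total variation at least $1/3$ between their trajectory laws. Hence $T^*(\mathcal N_\tau)\ge\tau^{1-\varepsilon}$.

For the upper bound, put $g(x)=M^{-1}\sum_mx_m-f(A)$. The distance to stationarity after $u$ time units is at most $2^{-\lfloor u/t_{\rm mix}\rfloor}$ [18, Section 4.5]. Conditioning on the earlier of each pair of times gives, from any initial state,

$$\mathbb E\Big(\frac1T\sum_{t=1}^Tg(X_t)\Big)^2\le\frac2T\sum_{u\ge0}2^{-\lfloor u/t_{\rm mix}\rfloor}=\frac{4t_{\rm mix}}T.$$

By Markov's inequality, $T\ge1200\,t_{\rm mix}$ suffices.

Every network in $\mathcal N(M,\rho,K)$ moves to the zero state in one transition with probability at least $\sigma(-(\rho+1)K)^M$. Thus $t_{\rm mix}\le e^{O(M)}$. Taking $\tau=e^{cM}$ in the lower bound completes the proof. ∎

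### 4.3 Proof of Theorem 2

#### 4.3.1 Part 1

Let $\omega=\sigma'((\rho+1)K)$, and let $\langle\cdot\rangle$ denote the average over $1\le t<T$. Define

$$F_m(a)=\big\langle\big(X_{t+1,m}-\sigma(\nu_m+a^\top X_t)\big)X_t\big\rangle.$$

Choose $\hat a_m$ to minimize $\|F_m(a)\|_\infty$ over the $\rho$-sparse vectors in $[-K,K]^M$.

Conditional independence gives $\mathbb E[X_tX_t^\top\mid X_{t-1}]\succeq\omega I$, as in [1]. By Azuma's inequality, with probability at least $1-1/M$, every entry of each $F_m(a_m)$ and of

$$\big\langle X_tX_t^\top-\mathbb E[X_tX_t^\top\mid X_{t-1}]\big\rangle$$

has absolute value at most $\zeta=C'\sqrt{(\log M)/T}$, where $C'$ is absolute. The vector $\Delta=\hat a_m-a_m$ has at most $2\rho$ nonzero entries, so

$$2\zeta\|\Delta\|_1\ge\Delta^\top\big(F_m(a_m)-F_m(\hat a_m)\big)
\ge\omega\big\langle(\Delta^\top X_t)^2\big\rangle
\ge\omega\Big(\frac\omega{2\rho}-\zeta\Big)\|\Delta\|_1^2.$$

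This proves the row bound when $\zeta\le\omega/(4\rho)$. Otherwise the bound follows from $\|\Delta\|_1\le2\rho K$.

The function $\log(1+e^z)$ is $1$-Lipschitz. Substituting $\hat A$ in (3) therefore changes the logarithm of each unnormalized mass, and of the normalizing constant, by at most $\sum_m\|\hat a_m-a_m\|_1$. This proves the bound for $\hat\pi$. The firing rate under $\hat\pi$ is then accurate to $1/10$ once $T\ge CM^2\log M$. ∎

#### 4.3.2 Part 2

Let $G$ be the averaging matrix of a graph on $M$ vertices from Lemma 2, with $\lambda=1/2$. For a constant $\alpha>0$, set $A_0=\alpha G$ and $\nu=-(\alpha/2)\mathbf1$. By (3), two consecutive stationary states $(x,y)$ have probability proportional to

$$\exp\Big(\frac\alpha4\big(v^\top Gu-M\big)\Big),\qquad u=2x-\mathbf1,\quad v=2y-\mathbf1.$$

Writing bars for coordinate averages,

$$\frac{v^\top Gu}M\le\bar u\bar v+\frac12\sqrt{(1-\bar u^2)(1-\bar v^2)}.$$

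The right side is at most one, with equality only at $\bar u=\bar v=\pm1$.

For $i\in\{0,1\}$, let $\Omega_i$ be the event that both $x$ and $y$ have at least $99\%$ of their entries equal to $i$. By compactness, $v^\top Gu/M\le1-c_0$ outside $\Omega_0\cup\Omega_1$, for an absolute $c_0>0$. There are $4^M$ pairs, and the all-zero pair has weight one. For large $\alpha$, the complement of $\Omega_0\cup\Omega_1$ thus has probability at most $e^{-M}$. By symmetry, $\Omega_0$ and $\Omega_1$ have equal probability.

Now let $A_\pm=A_0\pm(10/M)I$. This multiplies the weight of $(x,y)$ by $\exp(\pm10x^\top y/M)$. The quantity $x^\top y/M$ is at least $0.98$ on $\Omega_1$ and at most $0.01$ on $\Omega_0$. Hence $f(A_+)\ge0.9$ and $f(A_-)\le0.1$ for large $M$. By (2), the trajectory divergence is at most $50T/M$. Pinsker's inequality gives the lower bound on $T^*$.

Finally, let $S$ be the set of states with at least $99\%$ zeros. Under $A_+$, its stationary probability lies between $e^{-10}/3$ and $1/2$, and the stationary flow out of it is at most $e^{10-M}$. The bottleneck inequality [18, Section 7.2] says that $t_{\rm mix}$ is at least one quarter of the ratio of this probability to this flow. Thus $t_{\rm mix}\ge e^{M/2}$ for large $M$. ∎

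## 5 Discussion

### 5.1 Known graphs and interventions

The lower bound holds even if the observer knows every weight but one. Moreover, (2) bounds each transition separately, whatever state it starts from. An experimenter who can adaptively reset all nodes before every transition still needs $\tau^{1-\varepsilon}$ transitions. Better exploration of the state space therefore does not help.

### 5.2 Sparse rows of $A$

In-degree two is the smallest for which the phenomenon occurs. If $\rho=1$, then under the coupling by common uniform variables a node can disagree only if its parent did. Even then it disagrees with probability at most $1-2\sigma(-2K)$. Hence $t_{\rm mix}=O(\log M)$, and the time average succeeds with $O(\log M)$ observations.

### 5.3 Limits of the construction

The constant $K$ is large and depends on $\varepsilon$. The examples are worst cases, and they say nothing about typical networks. We also require that the initial state not depend on the unknown matrix. A free draw from $\pi_A$ would distinguish our two networks, but obtaining that draw is the wait one hoped to avoid.

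The construction uses weights of both signs. It does not cover purely inhibitory networks such as the Poisson model of [1], whose two-step dynamics are monotone. We have also left a gap between $M$ and $M^2\log M$ in the symmetric case.

## 6 Conclusions

Sparse autoregressive networks reveal their weights long before they mix. For symmetric Bernoulli networks, this advantage extends to the stationary law at polynomial cost. For general Bernoulli networks, it can disappear almost entirely. Estimating even the average stationary firing rate can require nearly the whole mixing time, and the worst-case sample size is exponential in the number of nodes. Guarantees for long-run simulation of a fitted network thus need assumptions beyond sparsity and bounded weights.

## 7 Appendix

### 7.1 Supplementary Lemmas

**Lemma 2 (Expanders).** *For every $\lambda>0$ there are arbitrarily large $d$ with the following properties.*

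1. *For every $m\ge1$ there is an undirected $d$-regular multigraph on $m$ vertices, with loops allowed, whose averaging matrix $G$ has norm at most $\lambda$ on mean-zero vectors.*
2. *For every prime $p$, there is such a graph on $\mathrm{SL}_2(\mathbb F_p)$ in which the neighbors of $g$ are $gs_1,\dots,gs_d$, for a list $(s_i)$ closed under inversion.*

These are standard consequences of the existence of expanders of every size [19] and of Selberg's theorem, which implies that the generators $U^{\pm1},L^{\pm1}$ give a uniform spectral gap [20, Section 4.4]. Adding loops and taking a fixed power reduces the norm to $\lambda$. Repeating edges gives a common, arbitrarily large degree.

For a vertex set $E$, we have $\|G\mathbf1_E-(|E|/m)\mathbf1\|_2^2\le\lambda^2|E|$. Consequently, for $x>0$,

$$\#\big\{g:\big|G\mathbf1_E(g)-|E|/m\big|\ge x\big\}\le\lambda^2|E|/x^2. \tag{12}$$

A *relay* consists of levels of sizes $m_0,2m_0,4m_0,\dots$, each carrying a graph from Lemma 2. For every vertex of a level, the next level has two one-bit modules. Each computes the majority of that vertex's neighbors.

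**Lemma 3 (Relay).** *Suppose $\lambda\le\beta/2$ and $2\eta^{\beta/2}\le1/20$. If all but a fraction $\beta$ of level zero hold $v$ at step $t$, then with probability at least $0.99$ the same is true of every level $j$ at step $t+j$.*

*Proof.* If the assertion holds at one level, (12) shows that at most a fraction $\lambda^2/\beta\le\beta/2$ of the majorities are wrong. In a level of size $m$, the probability that more than $\beta m/2$ modules are faulty is at most $2^m\eta^{\beta m/2}\le20^{-m}$. Sum this over $m\ge2$. ∎

**Lemma 4 (Encoding of registers).** *Let $p\equiv2\pmod5$ and $\lambda\le\beta/2$, and let $d$ be sufficiently large. There is an injective linear map $\Phi:\mathbb F_5[\Gamma]\to(\mathbb F_5^d)^\Gamma$, whose components $\Phi(R)_g$ are called shares, with these properties.*

1. *$\Phi(\gamma R)_g=\Phi(R)_{\gamma^{-1}g}$ for all $\gamma,g\in\Gamma$.*
2. *Encodings of distinct values differ in more than $n/40$ shares.*
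3. *There is a decoder in which each output share depends on at most $d^2$ input shares. If at most $\beta n$ input shares of an encoding are wrong, at most $\lambda^2n/\beta$ output shares are wrong.*

*Proof.* By the Gilbert–Varshamov bound, for large $d$ there is a linear code $\mathcal C_0\subseteq\mathbb F_5^d$ with codimension $r\le d/4$ and minimum distance at least $d/20$.

For $w:\Gamma\times\{1,\dots,d\}\to\mathbb F_5$, call $(w(g,i))_i$ its share at $g$ and $(w(gs_i^{-1},i))_i$ its co-share at $g$. Let $\mathcal C$ consist of those $w$ whose shares and co-shares all belong to $\mathcal C_0$.

Left translation commutes with these constraints. Thus $\mathcal C$ is the kernel of a homomorphism of left $\mathbb F_5[\Gamma]$-modules from $\mathbb F_5[\Gamma]^d$ to $\mathbb F_5[\Gamma]^{2r}$. Since $5\nmid p^3-p$, these modules are semisimple by Maschke's theorem. Each simple module therefore occurs in $\mathcal C$ at least $d-2r\ge1$ times as often as in $\mathbb F_5[\Gamma]$. Hence $\mathcal C$ contains a copy of $\mathbb F_5[\Gamma]$. Take $\Phi$ to be its embedding. This proves part 1.

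For part 2, let $w\in\mathcal C$ be nonzero, and let $E,E'$ index its nonzero shares and co-shares. Every element of either set has at least a fraction $1/20$ of its neighbors in the other. If $|E|\le n/40$, then (12) gives $|E'|\le1600\lambda^2|E|<|E|$. Applying the same argument to $E'$ gives $|E|<|E'|$, a contradiction.

For part 3, use one round of Zémor's decoder [13]. Replace each co-share by a nearest word of $\mathcal C_0$, and then do the same to each share. By (12), all but $\lambda^2n/\beta\le\beta n$ co-shares have at most $2\beta d<d/40$ wrong symbols, and these are decoded correctly. The same argument applies to the second pass. ∎
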